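# SEMIDEFINITE REGULARIZATION OF LEAST SQUARES FOR GAUSSIAN REGRESSORS OF EQUAL INFLUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with coefficients $\pm1$, independent Gaussian regressors and $n/p\to\delta$ is considered. The semidefinite relaxation of least squares is studied as a self-tuned combination of $L_\infty$ and Ridge regularization. For $\delta\ge1$, its limiting empirical distribution and sign error rate are obtained from three scalar equations, under one explicit scalar inequality. The inequality is proved at every positive noise level when $\delta\ge4$, and at all sufficiently small or large noise levels when $\delta\ge1$. Consequently, for every $\delta\ge1$ the relaxation attains the optimal small-noise error exponent, which $L_\infty$ regularization does not. Without noise, it is shown to recover the coefficients exactly for some $\delta<1/2$, below the threshold of every fixed sign-invariant convex penalty.

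*Mathematics Subject Classification.* 62J05, 62J07, 90C22, 60B20.

*Key words and phrases.* least squares, $L_\infty$ regularization, semidefinite relaxation, exact asymptotics, MIMO detection.

## 1. Introduction

A penalty added to the least-square loss expresses a belief about the regression coefficients. The LASSO assumes that few regressors matter. Dimovski and Stojkovska [5] considered the opposite situation, in which all regressors have about the same influence. They proposed $L_\infty$ regularization, called MASO, and its combination with Ridge regularization. They left open how to choose the regularization parameters well, and what other combinations could achieve.

In the basic model of equal influence, all coefficients have the same known magnitude, which may be taken to be one. This is also the model of binary MIMO detection, where constrained MASO is called the box relaxation. For $n$ observations of $p$ independent Gaussian regressors, MASO is well understood. Without noise, its recovery threshold is $n=p/2$ [6, 15]. With noise, its limiting sign error rate was found in [22] and refined in [8]. At small noise it behaves as if $p/2$ observations had been lost. General limitations of convex penalties that are fixed in advance are established in [4].

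Can a convex program avoid these losses? A natural candidate gives each coefficient its own Ridge parameter, permits negative values, and lets the data choose them. This is the semidefinite relaxation, used as a detector since [14, 20]. Its diversity order in fixed dimension is known [9], as are approximation ratios for its objective value [13, 19]. To our knowledge, its limiting error rate has not been determined. For the related synchronization problem, Javanmard, Montanari and Ricci-Tersenghi [10] predicted such limits by the cavity method, and Montanari and Sen [16] proved results on the optimal value and on detection.

We obtain three results for this model, with $n/p\to\delta$.

- For $\delta\ge1$, Theorem 1 gives the limiting empirical distribution, error rate and optimal value of the relaxation, under one scalar inequality.
- Theorem 2 proves that inequality outside a bounded set of parameters. It also shows that, for every $\delta\ge1$, the loss of $p/2$ observations disappears as the noise tends to zero. For $1\le\delta<4$ and intermediate noise, the inequality remains a hypothesis.
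- Theorem 3 shows that, without noise, the relaxation succeeds at some $\delta<1/2$.

Approximate message passing, which is not a convex program, is known to achieve comparable gains [11]. Our proofs use the iterative conditioning of Bolthausen [2] and of Bayati and Montanari [1]. The idea of applying a Gaussian comparison after such conditioning is due to Celentano [3]. Lemma 1(c) is a conditional relative of the Wasserstein bound of Montanari and Zhou [17]. The main difficulty is that the dual certificate has no spectral gap, so it does not locate the solution by itself. We show that all its approximate null vectors have conditionally Gaussian entries. This fact both produces a nearly optimal primal point and identifies the estimator.

Section 2 contains the model and the published results that we use. The estimator and the three theorems are presented in Section 3. Section 4 compares it with existing methods, and Section 5 gives conclusions.

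## 2. Preliminaries

Consider the model

$$y=X\beta+\epsilon,\tag{1}$$

where:

- $X$ is an $n\times p$ matrix with independent $\mathcal N(0,1/p)$ entries,
- $\beta\in\{-1,1\}^p$ is unknown,
- $\epsilon$ is independent of $X$ and has i.i.d. components with mean zero and variance $\sigma^2$, and
- $p\to\infty$ and $n/p\to\delta\in(0,\infty)$.

The constrained MASO estimator solves

$$\min_b|y-Xb|^2\quad\text{subject to}\quad\max_j|b_j|\le1.\tag{2}$$

Here $|\cdot|$ is the Euclidean norm. For vectors of any length, we put $\langle v,v'\rangle=v^Tv'/p$ and $\|v\|=|v|/\sqrt p$. Scalar functions and products act on vectors coordinatewise. We write $\mathcal L(v,v',\dots)$ for the empirical law of the rows $(v_j,v'_j,\dots)$, and $d_2$ for the quadratic Wasserstein distance. The variables $Z$ and $G$ are independent standard normal, with density $\varphi$ and distribution function $\Phi$.

We use the standard bound $\|X\|_{op}\le\sqrt\delta+2$, valid with probability tending to one, and the following results.

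**(G)** *Gordon's inequality* [7, 21]. Let $\pi$ and $\phi$ be continuous maps from a compact metric space into $\mathbb R^{N}$ and $\mathbb R$. Let $\mathbf G\in\mathbb R^{N'\times N}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^{N'}$ have independent standard normal entries. Then

$$P\{\min(|\mathbf G\pi|+\phi)<0\}\le2P\{\min(|g'||\pi|-g^T\pi+\phi)<0\}.$$

**(MP)** *The Marchenko–Pastur equation* [18]. Let $U$ be diagonal and independent of $X$. Suppose that the empirical law of its diagonal converges weakly in probability to the law of a random variable $u$. Then the spectral distribution of $X^TX+U$ converges weakly in probability to a law $\nu$. Its transform $m(\zeta)=\int(\lambda-\zeta)^{-1}d\nu(\lambda)$ satisfies

$$m(\zeta)=E\frac1{u-\zeta+T(\zeta)},\qquad T(\zeta)=\frac\delta{1+m(\zeta)},\qquad\operatorname{Im}\zeta>0.\tag{3}$$

**(K)** *Kashin's theorem* [12]. There is a constant $C_\delta$ such that, with probability tending to one, $\|v\|\le C_\delta\,p^{-1}\sum_j|v_j|$ for all $v\in\ker X$.

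## 3. Semidefinite regularization in least-square optimization

### 3.1. The semidefinite estimator

Let $(\hat\beta,\hat C)$ be any solution of

$$\min_{b,C}\ \big\{|y-Xb|^2+\operatorname{tr}(X^TXC)\big\}\quad\text{subject to}\quad C\succeq0,\quad C_{jj}=1-b_j^2\ \ (j\le p).\tag{4}$$

The objective is affine in the matrix $\begin{pmatrix}C+bb^T&b\\b^T&1\end{pmatrix}$. The constraints say that this matrix is positive semidefinite with unit diagonal. Thus (4) is the usual semidefinite relaxation. Deleting the trace term gives (2).

The relation to MASO-Ridge is seen from Lagrangian duality. The value of (4) is

$$\sup_{u\in\mathbb R^p}\ \inf_b\Big\{|y-Xb|^2+\sum_ju_j(b_j^2-1)\Big\},$$

and the value of (2) is the same expression restricted to $u\ge0$.

In the proofs we take $\beta=\mathbf 1$, by changing the signs of the columns of $X$. Multiplying $y$ and $X$ by an independent uniformly distributed orthogonal matrix does not change (4). We may therefore also assume that $\|\epsilon-\sigma\xi\|\to0$ in probability, where $\xi\sim\mathcal N(0,I_n)$ is independent of $X$.

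### 3.2. Two auxiliary results

The first lemma constructs an approximate stationary point, and bounds $\|Xv\|$ from below in relation to that point. In expectations, functions are evaluated at $Z$.

**Lemma 1.** *Let $H$ be a nonconstant Lipschitz function with $EH^2<\delta$ and $EH'^2<\delta$. Put $s=(\delta-EH^2)^{1/2}$ and $a=\delta-EH'$. On an enlarged probability space there are random vectors $z\in\mathbb R^p$ and $f\in\mathbb R^n$ with $\|f\|=1$, and a copy $X'$ of $X$ independent of $z$, with the following properties. For $h=H(z)$ and some numbers $\gamma_p\to0$, with probability tending to one:*

*(a) $\|s\xi-Xh-af\|\le\gamma_p$ and $\|X^Tf-(z-h)\|\le\gamma_p$;*

*(b) $\operatorname{rank}(X-X')\le\gamma_pp$;*

*(c) for every $v$ with $\|v\|=1$ there is $g\in\mathbb R^p$ such that $d_2(\mathcal L(z,g),\mathcal N(0,I_2))\le\gamma_p$ and*

$$\|Xv\|\ge\sqrt{\delta-\langle h,v\rangle^2}-\langle g,v\rangle-\gamma_p.$$

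*Proof.* By a diagonal argument, it suffices to prove the statement with an arbitrary fixed $\gamma>0$ in place of $\gamma_p$. We use a construction with a large fixed number $k\ge2$ of steps.

*Revealing the matrix.* The matrix $A=[X,\xi/\sqrt p]$ has independent $\mathcal N(0,1/p)$ entries. Let $e_1,\dots,e_k\in\mathbb R^{p+1}$ be orthonormal, each determined by previously revealed information. At step $i$, reveal the component of $Ae_i$ orthogonal to $f_1,\dots,f_{i-1}$, and write it as $\chi_if_i$ with $\chi_i>0$ and $|f_i|=1$. Then reveal $A^Tf_i$.

Let $P_i$ and $\Pi_i$ project onto the orthogonal complements of $e_1,\dots,e_i$ and of $f_1,\dots,f_i$. Restrictions of a Gaussian matrix to orthogonal subspaces are independent. By induction, $\Pi_iA=\Pi_iAP_i$, and this block is still Gaussian with independent entries of variance $1/p$, given the revealed information. Hence $p\chi_i^2$ is chi-square with $n-i+1$ degrees of freedom, and, in Euclidean norm,

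$$A^Tf_i=\chi_ie_i+P_ig_i/\sqrt p=\sqrt\delta\,e_i+g_i/\sqrt p+o_P(1).\tag{5}$$

Here $g_i$ is a standard normal vector independent of the past. Its components along $e_1,\dots,e_i$ are supplied by extra randomness and are also revealed.

Complete the block $\Pi_kAP_k$ with fresh Gaussian entries. This gives a copy $A'$ of $A$, independent of everything revealed, with $\operatorname{rank}(A-A')\le2k$. Its first $p$ columns give (b).

For $\theta=\sum c_ie_i$, put $J\theta=\sum c_if_i$ and $\Gamma\theta=\sum c_ig_i$. In $\Gamma\theta$, and whenever $g_i$ is used as a $p$-vector, the last coordinate is deleted.

*Choosing the directions.* Let $z^0\in\mathbb R^p$ be an independent standard normal vector. Let $\theta^i$ be the unit vector in the direction $(-H(z^{i-1}),s\sqrt p)$. Obtain $e_i$ from $\theta^i$ by the Gram–Schmidt process, arbitrarily in a degenerate case, and put $z^i=\Gamma\theta^i$.

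For standard normal $Z,Z'$ with correlation $q$, let $\Psi(q)=(s^2+EH(Z)H(Z'))/\delta$. By the Hermite expansion, $\Psi$ is a nonconstant power series with nonnegative coefficients. Moreover, $\Psi(1)=1$ and $\Psi'(1)=EH'^2/\delta<1$. So the numbers $q_0=0$, $q_i=\Psi(q_{i-1})$ are smaller than one and increase to one.

We claim that $(\theta^l)^T\theta^i\to q_l$ in probability for $1\le l<i$. Suppose this holds up to index $i$. The limiting Gram matrix is $(q_{\min(l,l')})+\operatorname{diag}(1-q_l)$, which is positive definite. Hence the Gram–Schmidt coefficients converge. By the law of large numbers, $\mathcal L(z^0,\dots,z^i,g_1,\dots,g_k)$ converges in $d_2$ to a Gaussian law. In this law, $z^l$ and $z^i$ have unit variances and correlation $q_l$, for $0\le l<i$. Therefore $(\theta^l)^T\theta^{i+1}\to\Psi(q_{l-1})=q_l$, which proves the claim.

Put $z=z^k$ and $f=\sqrt p\,J\theta^k$. Both $\|z^k-z^{k-1}\|^2$ and $|\theta^k-\theta^{k-1}|^2$ converge to $2(1-q_{k-1})$, which is small for large $k$. By (5),

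$$\|X^Tf-z^k+H(z^{k-1})\|\to0.$$

Also, $A\theta^k$ lies in the span of the $f_i$. By (5) and Gaussian integration by parts,

$$\sqrt\delta\,f_i^TA\theta^k=\delta\,e_i^T\theta^k-\langle g_i,H(z^{k-1})\rangle+o_P(1)=e_i^T\big(\delta\theta^k-(EH')\theta^{k-1}\big)+o_P(1).$$

Since $s\xi-XH(z^{k-1})=(1+o_P(1))\sqrt{\delta p}\,A\theta^k$, statement (a) follows for large $k$.

*The lower bound.* Complete $\theta^k$ by $d_2',\dots,d_k'$ to an orthonormal basis of the span of the $e_i$. For $\|v\|=1$, let $\bar v=(v,0)/\sqrt p$, and put

$$\alpha_1=|P_k\bar v|,\qquad\alpha_i=\bar v^Td_i'\ \ (i\ge2),\qquad\alpha=\Big(\sum_{i=1}^k\alpha_i^2\Big)^{1/2}=\sqrt{1-(\bar v^T\theta^k)^2}.$$

We have $\alpha>0$ because $s>0$. The Cauchy–Schwarz inequality gives

$$\|Xv\|=|A\bar v|\ge|\Pi_kA\pi(v)|+\phi(v),$$

where

$$\pi(v)=\frac{\alpha_1}\alpha P_k\bar v,\qquad\phi(v)=\sum_{i\ge2}\frac{\alpha_i}\alpha(Jd_i')^TA\bar v.$$

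Both maps are determined by the revealed information, so (G) applies conditionally. Let $g_0\in\mathbb R^{p+1}$ and $g'\in\mathbb R^{n-k}$ be fresh standard normal vectors. By (5), uniformly in $v$, the comparison process is

$$\frac{|g'||\pi(v)|-g_0^T\pi(v)}{\sqrt p}+\phi(v)=\sqrt\delta\,\alpha-\langle g_v,v\rangle+o_P(1),\qquad g_v=\frac1\alpha\Big(\alpha_1g_0-\sum_{i\ge2}\alpha_i\Gamma d_i'\Big).$$

The vectors $z$ and $g_v$ are linear combinations of $g_0,\dots,g_k$ with orthonormal coefficient vectors. Hence, simultaneously for all $v$,

$$d_2(\mathcal L(z,g_v),\mathcal N(0,I_2))\le d_2(\mathcal L(g_0,\dots,g_k),\mathcal N(0,I_{k+1}))=o_P(1).$$

Let $K(v)$ be the maximum of $\langle g,v\rangle$ over the compact set of $g$ with $d_2(\mathcal L(z,g),\mathcal N(0,I_2))\le\gamma$. This set depends only on $z$. With probability tending to one it contains every $g_v$. Applying (G) with $\phi-\sqrt\delta\alpha+K+\gamma/2$ in place of $\phi$, we obtain, with probability tending to one,

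$$\|Xv\|\ge\sqrt\delta\,\alpha-K(v)-\gamma/2\quad\text{for all }\|v\|=1.$$

Finally, $\delta\alpha^2=\delta-\langle H(z^{k-1}),v\rangle^2+o_P(1)$ uniformly in $v$. This proves (c) for large $k$. □

We call a sequence of realizations *regular* if it satisfies (a)–(c), the norm bound on $X$, (K), and $\|\epsilon-\sigma\xi\|\to0$. We also include the spectral convergence from (MP) when it is used. These properties hold, with deterministic errors tending to zero, on events of probability tending to one. It therefore suffices to prove our limits along regular sequences.

**Lemma 2.** *Let $\omega$ be a bounded, positive, continuous function. Along a regular sequence, take vectors $v$ with $\|v\|=1$, and the corresponding $g$ from Lemma 1(c). Pass to a subsequence on which $\mathcal L(z,g,v)$ converges weakly to the law of $(Z,G,V)$. Put $A_1=E(HV)$, $A_2=E(GV)$, and*

$$R=\frac V{\sqrt\omega}-\frac{A_1}{E\omega H^2}\sqrt\omega H-\frac{A_2}{E\omega}\sqrt\omega\,G.$$

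*Then $EV^2\le1$, and*

$$\liminf\|Xv\|\ge\sqrt{\delta-A_1^2}-A_2,\tag{6}$$

$$\liminf\langle1/\omega(z),v^2\rangle\ge\frac{A_1^2}{E\omega H^2}+\frac{A_2^2}{E\omega}+ER^2+\frac{1-EV^2}{\sup\omega}.\tag{7}$$

*Proof.* Such a subsequence exists by tightness, and $EV^2\le1$ by Fatou's lemma. Under the empirical laws, $h^2$ and $g^2$ are uniformly integrable. Thus $\langle h,v\rangle\to A_1$ and $\langle g,v\rangle\to A_2$, which gives (6).

Fatou's lemma applied to $(1/\omega-1/\sup\omega)v^2$ bounds the left side of (7) below by $E(V^2/\omega)+(1-EV^2)/\sup\omega$. The variables $\sqrt\omega H$ and $\sqrt\omega G$ are orthogonal,and projecting $V/\sqrt\omega$ onto them gives (7). If $E(V^2/\omega)=\infty$, both sides of (7) are infinite. □

### 3.3. Properties of the estimator with noise

In this subsection $\delta\ge1$ and $\sigma>0$. For $\rho,\kappa\in(0,1)$, let $\eta:\mathbb R\to(-1,1)$ be the odd increasing function with inverse

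$$\eta^{-1}(b)=(1-\kappa)b+\frac{\kappa\rho\,b}{\sqrt{1-b^2}}.$$

For $\tau>0$, put $x=1+\tau Z$, $B=\eta(x)$ and $W=\sqrt{1-B^2}$. Consider the following system for $(\tau,\rho,\kappa)$:

$$\delta\tau^2=\sigma^2+E(1-B)^2,\qquad\delta\rho^2=EW^2,\qquad\kappa\big(\delta-E\eta'(x)\big)=\delta-\frac{EW}\rho.\tag{8}$$

**Assumption 1.** *The system (8) has a solution for which*

$$E[W(1-B)^2]<\delta\rho\tau^2.\tag{9}$$

Put $\omega=W/\rho$, $t=\delta-E\omega$ and $a=\delta-E\eta'(x)$. The definition of $\eta$ and the last two equations of (8) give

$$x=B\Big(1-\kappa+\frac\kappa\omega\Big),\qquad E\omega^2=\delta,\qquad t=\kappa a.\tag{10}$$

Since $0<E\omega<\sqrt\delta\le\delta$, we have $0<t<\delta$.

**Theorem 1.** *In model (1), let $\delta\ge1$ and $\sigma>0$, and let Assumption 1 hold. For every choice of a solution of (4), $\mathcal L(\beta\hat\beta)$ converges in $d_2$, in probability, to the law of $B$. In particular,*

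$$\frac1p\#\{j:\operatorname{sgn}\hat\beta_j\ne\beta_j\}\xrightarrow{P}\Phi(-1/\tau),\qquad\frac1p|\hat\beta-\beta|^2\xrightarrow{P}\delta\tau^2-\sigma^2.$$

*The optimal value of (4), divided by $p$, converges in probability to $a^2\tau^2+t^2\rho^2$. Moreover, $\|\hat C\|_{op}/p\xrightarrow{P}0$.*

*Proof.* We construct a dual certificate, describe its approximate null vectors, and use them to build a matching primal point.

*Step 1: the candidate.* Put $H(z)=(\eta(1+\tau z)-1)/\tau$. Almost surely,

$$H'=\frac1{1-\kappa+\kappa/(\omega W^2)}<\frac1{1-\kappa+\kappa/\omega}\le1-\kappa+\kappa\omega.$$

So $H$ is Lipschitz, and $EH'^2<1-\kappa+\kappa\delta\le\delta$. By (8), $EH^2=\delta-\sigma^2/\tau^2$. Thus Lemma 1 applies with $s=\sigma/\tau$. Inequality (9) says that $E\omega H^2<\delta$.

Regard $\omega$ and $u=t(1/\omega-1)$ as functions of $Z$. Define

$$b=\eta(\mathbf 1+\tau z),\qquad r=y-Xb,\qquad S=X^TX+\operatorname{diag}u(z),\qquad Q(v)=\langle v,Sv\rangle.$$

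By (10), $uB=a(x-B)$. Along a regular sequence, Lemma 1(a) therefore gives

$$\|r\|\to a\tau,\qquad\|X^Tr-u(z)b\|\to0.\tag{11}$$

*Step 2: positivity and approximate null vectors.* For $\alpha\ge0$ and real $c$, the Cauchy–Schwarz inequality applied to $\sqrt\delta\alpha\le(\sqrt\delta\alpha-c)_++|c|$ gives

$$(\sqrt\delta\alpha-c)_+^2\ge t\alpha^2-\frac t{\delta-t}c^2.$$

Take $\|v\|=1$ and a subsequence as in Lemma 2. We have $Q(v)=\|Xv\|^2+t\langle1/\omega(z),v^2\rangle-t$. Combining the last inequality with (6), (7) and $E\omega=\delta-t$, we get

$$\liminf\frac{Q(v)}t\ge A_1^2\Big(\frac1{E\omega H^2}-\frac1\delta\Big)+ER^2+\frac{1-EV^2}{\sup\omega}.$$

All three terms are nonnegative. Hence

$$\liminf\lambda_{\min}(S)\ge0.\tag{12}$$

If $\limsup Q(v)\le0$, all three terms vanish. Then $V$ is a multiple of $\omega G$, and $EV^2=1$. This holds on every such subsequence, and the second moments converge. We have shown that

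$$\|v\|=1,\ \ \limsup Q(v)\le0\quad\Longrightarrow\quad\mathcal L(z,v)\xrightarrow{d_2}\operatorname{Law}\big(Z,\omega G/\sqrt\delta\big).\tag{13}$$

*Step 3: the spectrum reaches zero.* By Lemma 1(b), eigenvalue interlacing and (MP), the spectral distribution of $S$ converges to a law $\nu$ satisfying (3). We claim that $\nu((-\infty,c))>0$ for every $c>0$.

Suppose not. Then $m$ is analytic near zero, $m(0)>0$, and $T_0=T(0)>0$. Taking imaginary parts in (3) gives

$$E|u-\zeta+T(\zeta)|^{-2}\le\delta/|T(\zeta)|^2.$$

By Fatou's lemma, $E(u+T_0)^{-2}<\infty$. The function $u$ is smooth, so $u+T_0$ has no zero. Since $u\to\infty$ as $|Z|\to\infty$, it follows that $u+T_0$ is bounded below by a positive constant. We may therefore evaluate and differentiate (3) at zero. For

$$\ell(T)=1+E\frac1{u+T}-\frac\delta T,\qquad T>\max(0,-\min u),$$

this gives

$$\ell(T_0)=0,\qquad\frac{T_0^2}\delta\,m'(0)\,\ell'(T_0)=E(u+T_0)^{-2}>0.\tag{14}$$

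On the other hand, $T^2\ell'(T)=\delta-E(1+u/T)^{-2}$. The last expectation is strictly convex as a function of $1/T$. It equals $1\le\delta$ at $1/T=0$, and equals $E\omega^2=\delta$ at $T=t$. Hence $\ell'$ is negative below $t$ and positive above $t$. Also $\ell(t)=1+(E\omega-\delta)/t=0$. So $t$ is the only zero of $\ell$, and $\ell'(t)=0$. This contradicts (14).

*Step 4: a matching primal point.* Fix an integer $N$. Let $v^1,\dots,v^N$ be eigenvectors for the $N$ smallest eigenvalues of $S$, orthonormal with respect to $\langle\cdot,\cdot\rangle$. By (12) and Step 3, these eigenvalues tend to zero. Apply (13) to each fixed unit linear combination. By the Cramér–Wold theorem and the convergence of second moments,

$$\mathcal L(z,v^1,\dots,v^N)\xrightarrow{d_2}\operatorname{Law}\big(Z,\omega G_1/\sqrt\delta,\dots,\omega G_N/\sqrt\delta\big),$$

where $Z,G_1,\dots,G_N$ are independent standard normal variables. Since $Q(v^i)\to0$, Fatou's lemma gives

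$$\limsup\|Xv^i\|^2\le t-tE\omega/\delta=t^2/\delta.$$

Thus the matrix $L=\rho\sqrt{\delta/N}\,[v^1,\dots,v^N]$ satisfies $\limsup|XL|_F^2/p\le t^2\rho^2$, where $|\cdot|_F$ is the Frobenius norm.

Rescale row $j$ of $L$ to have length $\sqrt{1-b_j^2}$, using any direction for a zero row. Call the result $L'$. Then

$$\frac1p|L-L'|_F^2\to EW^2\cdot E\Big(\sqrt{N^{-1}\textstyle\sum_iG_i^2}-1\Big)^2\le\frac2N.$$

The pair $(b,L'L'^T)$ is feasible for (4). Let $\mathrm{OPT}$ denote the value of (4). Using (11) and the norm bound on $X$, and then letting $N\to\infty$, we obtain

$$\limsup\mathrm{OPT}/p\le a^2\tau^2+t^2\rho^2.\tag{15}$$

*Step 5: identifying the solution.* Put $\Delta=\hat\beta-b$ and $M=\hat C+\Delta\Delta^T$. Then $M\succeq0$ and

$$M_{jj}=1-b_j^2-2b_j\Delta_j=1-2b_j\hat\beta_j+b_j^2\le4.$$

By (11),

$$\begin{aligned}\mathrm{OPT}/p&=\|r\|^2-2\langle X^Tr,\Delta\rangle+\operatorname{tr}(X^TXM)/p\\&=\|r\|^2-\langle u(z),\mathbf 1-b^2\rangle+\operatorname{tr}(SM)/p+o(1)\\&=a^2\tau^2+t^2\rho^2+\operatorname{tr}(SM)/p+o(1).\end{aligned}$$

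The last line uses $E(uW^2)=t\rho^2E(\omega-\omega^2)=-t^2\rho^2$. Together with (12) and (15), this proves the limit of the optimal value, and shows that $\operatorname{tr}(SM)/p\to0$.

Let $v$ be a leading eigenvector of $M$, scaled so that $|v|^2=\|M\|_{op}$. Then $vv^T\preceq M$. This implies $|v_j|\le2$ for all $j$ and, by (12), $\limsup Q(v)\le0$.

Suppose that $\|v\|\to c>0$ along a subsequence. By (13), $\mathcal L(v)$ converges to the law of $c\,\omega G/\sqrt\delta$. That law has unbounded support, which contradicts $|v_j|\le2$. Hence $\|M\|_{op}/p\to0$.

It follows that $\|\hat C\|_{op}/p\to0$ and $\|\hat\beta-b\|\to0$. Finally, $\mathcal L(b)$ converges to the law of $B$, which has no atoms and satisfies $P(B<0)=\Phi(-1/\tau)$. □

The limiting error rate determines $\tau$, so all solutions satisfying (9) have the same $\tau$. Also, $\operatorname{tr}\hat C/p\to\delta\rho^2>0$, so under the conditions of Theorem 1 the rank of $\hat C$ tends to infinity. The accuracy of the estimator is thus not explained by tightness of the relaxation.

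We now examine Assumption 1 and the behaviour at small noise.

**Theorem 2.** *For all $\delta\ge1$ and $\sigma>0$, the system (8) has a solution. There is an absolute constant $\sigma_0>0$ such that Assumption 1 holds in each of the following cases:*

$$\text{(i) }\delta\ge4;\qquad\text{(ii) }\delta\ge1,\ \sigma\ge2;\qquad\text{(iii) }\delta\ge1,\ 0<\sigma\le\sigma_0.$$

*For every fixed $\delta\ge1$, the parameter $\tau$ of Theorem 1 satisfies*

$$\lim_{\sigma\to0}\sigma^2/\tau^2=\delta.\tag{16}$$

*Proof.* *Existence.* The value $\eta(x)$ minimizes the strictly convex function

$$b\mapsto(1-\kappa)b^2/2-\kappa\rho\sqrt{1-b^2}-xb$$

on $[-1,1]$. This extends $\eta$ continuously to $\kappa\in[0,1]$ and $\rho\in(0,1]$. The quantity $E\eta'(x)=E(ZB)/\tau$ is also continuous in the parameters.

Fix $\Lambda>0$ and put $\bar\rho=(EW^2/\delta)^{1/2}$. On the box $\sigma^2\le\delta\tau^2\le\sigma^2+\Lambda$, $\rho_0\le\rho\le1$, $0\le\kappa\le1$, consider

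$$F_1=\delta\tau^2-\sigma^2-\min\{\Lambda,E(1-B)^2\},\qquad F_2=\delta\rho^2-EW^2,$$

$$F_3=\kappa\Big(\delta-\frac\rho{\bar\rho}E\eta'(x)\Big)-\delta+\frac{EW}{\bar\rho}.$$

These functions have the following signs on opposite faces.

- We have $F_1\le0$ on the lower $\tau$-face and $F_1\ge0$ on the upper one.
- We have $F_2>0$ at $\rho=1$. If $\rho\le1/\sqrt2$, then $\eta^{-1}(1/\sqrt2)\ge\rho$. Hence $EW^2\ge\frac12P(|x|\le\rho)\ge c\rho$, where $c>0$ depends only on the range of $\tau$. So $F_2<0$ at a sufficiently small $\rho_0$.
- At $\kappa=0$, we have $F_3<\sqrt\delta-\delta\le0$. At $\kappa=1$, we have $\eta'(x)=W^3/\rho$, so $F_3=E(W-W^3)/\bar\rho>0$.

The Poincaré–Miranda theorem gives a common zero, with $\rho,\kappa\in(0,1)$ and $\bar\rho=\rho$. The last two equations of (8) hold there. The first holds whenever $E(1-B)^2\le\Lambda$, which is automatic for $\Lambda=4$.

For later use, put $b_0=\sqrt{1-\rho^2}$, so that $1-b_0\le\rho^2$. If $|B|\le b_0$, then $\omega\ge1$, and (10) gives $|x|\le|B|$. Thus

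$$\min(|x|,b_0)\le|B|\le1.\tag{17}$$

*Cases (i) and (ii).* Put

$$D=4P(x<0\mid|x|)=\frac4{1+e^{2|x|/\tau^2}},\qquad F(c)=(1-c)^2+cD.$$

Conditioning on $|x|$ gives $E[\omega(1-B)^2]=E[\omega F(|B|)]$. The function $F$ is convex, so (17) implies

$$F(|B|)\le\rho^4+\max\{F(|x|)\mathbf 1_{|x|<1},\,D\}.\tag{18}$$

Since $F(|x|)=E[(1-x)^2\mid|x|]$, Jensen's inequality gives

$$E[F(|x|)^2\mathbf 1_{|x|<1}]\le E(1-x)_+^4=\tfrac32\tau^4.$$

The density of $|x|$ at $q\tau^2$ is at most $2\tau^{-1}\varphi(1/\tau)\cosh q$. Using $\max_qq^3\varphi(q)=3^{3/2}\varphi(\sqrt3)<0.463$, we get

$$ED^2\le8\tau\varphi(1/\tau)\int_0^\infty\frac{e^{-2q}}{\cosh q}\,dq=(16-4\pi)\,\tau\varphi(1/\tau)\le1.6\,\tau^4.$$

By (17), we also have $\delta\rho^2\le\rho^2+2E(1-x)_+\le\rho^2+0.8\tau$. For $\delta\ge4$ this gives $\rho^4\le0.08\tau^2$. Now (18) and the Cauchy–Schwarz inequality yield

$$E[\omega(1-B)^2]\le\sqrt\delta\,\big(0.08+\sqrt{3.1}\big)\tau^2<2\sqrt\delta\,\tau^2\le\delta\tau^2.$$

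This is (9), and proves (i). For (ii) we may assume $\delta<4$. Since $F\le2$ on $[0,1]$,

$$E[\omega(1-B)^2]\le2\sqrt\delta<4\le\sigma^2\le\delta\tau^2.$$

*Case (iii) and the limit.* Take the common zero constructed with $\Lambda=\sigma^2$. Consider any sequence with $\sigma\to0$ and with $\delta\ge1$ bounded. Then $\tau\to0$. We will show that

$$E(1-B)^4=o(\tau^4).\tag{19}$$

Put $\mu=\kappa/\tau$. From (10) and $B\le1$,

$$1/\omega\ge1+Z/\mu.\tag{20}$$

Since $t\le\kappa\delta$, it follows that

$$2\delta\mu\tau\ge2t=E(\omega-1)^2+\delta-1\ge E\Big(\frac{Z_+}{\mu+Z_+}\Big)^2.$$

Hence $\mu\to\infty$.

On $\mathcal A=\{Z\ge-\mu/2\}$ we have $\omega\le2$ and $x\ge1/2$, so $1-B\le W^2\le4\rho^2$. Outside $\mathcal A$, use (17) when $x\ge0$, and $1-B\le2\le2\tau|Z|$ when $x<0$. Altogether,

$$1-B\le4\rho^2+2\tau|Z|\mathbf 1_{\mathcal A^c}.\tag{21}$$

To prove (19), it remains to show that $\rho^2=o(\tau)$.

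Suppose that $\rho^2\ge c\tau$ along a subsequence, with $c>0$. By (21),

$$\omega^2\le2(1-B)/\rho^2\le8+4|Z|/c.$$

By (20), $\limsup\omega\le1$ pointwise. Dominated convergence and $E\omega^2\ge1$ then imply that $\omega\to1$ in probability. On $\mathcal A$,

$$\kappa\Big(\frac1\omega-1\Big)=\frac xB-1\ge x-1+x(1-B)\ge\tau Z+\frac{W^2}4\ge\tau\Big(Z+\frac{c\,\omega^2}4\Big).$$

Multiply by $\omega^2/\tau$ and recall that $t=E(\omega^2-\omega)$. We obtain

$$0<\mu t\le E\Big[\Big(-Z\omega^2-\frac c4\omega^4\Big)\mathbf 1_{\mathcal A}\Big]+\mu E\big[(8+4|Z|/c)\mathbf 1_{\mathcal A^c}\big]\longrightarrow-\frac c4.$$

This contradiction proves (19).

By (19), $E(1-B)^2=o(\tau^2)=o(\sigma^2)$. The first equation of (8) therefore holds for small $\sigma$, and it gives (16). Also,

$$E[\omega(1-B)^2]\le\big(\delta E(1-B)^4\big)^{1/2}=o(\tau^2),$$

which gives (9). Since $\delta$ was allowed to vary in $[1,4]$, one constant $\sigma_0$ serves that whole interval. Larger $\delta$ are covered by (i). □

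### 3.4. Recovery without noise

When $\sigma=0$ and $\delta<1/2$, problem (2) has other exact fits besides $\beta$, with probability tending to one [6]. Negative Ridge parameters can exclude them.

**Theorem 3.** *There is an absolute constant $\delta_0<1/2$ with the following property. In model (1), if $\sigma=0$ and $\delta>\delta_0$, then $(\beta,0)$ is the unique solution of (4) with probability tending to one.*

*Proof.* The functions $1,z,z^2$ are linearly independent on $(-\infty,0)$. So there is a smooth function $\psi$, with compact support in $(-\infty,0)$, such that

$$E\psi>0,\qquad E(Z\psi)>0,\qquad E(Z^2\psi)>0.$$

After multiplying $\psi$ by a small positive number, we have $|\psi|\le1/2$ and, by a first-order expansion,

$$E\frac{\mathbf 1_{Z<0}}{1+\psi}<\frac12,\qquad E\frac{Z^2\mathbf 1_{Z<0}}{1+\psi}<\frac12.\tag{22}$$

For $t>0$, define

$$u(z)=z_++t\psi(z),\qquad H(z)=z-u(z),\qquad\omega(z)=\frac t{t+u(z)}.$$

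Since $E\psi'=E(Z\psi)$, both $EH^2$ and $EH'^2$ equal $\frac12-2tE(Z\psi)+O(t^2)$. As $t\to0$, the quantities $E\omega$ and $E\omega H^2$ converge to the two expectations in (22). We can therefore fix $t>0$ such that

$$\delta_0=\max\{EH^2,\ EH'^2,\ E\omega,\ E\omega H^2\}<\frac12.$$

Let $\delta>\delta_0$, and apply Lemma 1 with an auxiliary Gaussian vector $\xi$. Along a regular sequence, take $v\in\ker X$ with $\|v\|=1$. On every subsequence as in Lemma 2, inequality (6) gives $A_1^2+A_2^2\ge\delta$. Then (7) gives $\liminf\langle1/\omega(z),v^2\rangle\ge\delta/\delta_0$. Put $c=t(\delta/\delta_0-1)/2>0$. Since $u=t(1/\omega-1)$, for all large $p$ we have

$$\langle u(z),v^2\rangle\ge c\|v\|^2\qquad\text{for every }v\in\ker X.\tag{23}$$

The value of (4) is zero. For any solution, put $d=\mathbf 1-\hat\beta\ge0$ and $M=\hat C+dd^T$. Then $Xd=0$, the range of $M$ lies in $\ker X$, and $M_{jj}=2d_j$. Summing (23) over a spectral decomposition of $M$ gives

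$$\langle u(z),d\rangle\ge c\,\langle\mathbf 1,d\rangle.$$

On the other hand, Lemma 1(a) and (K) give

$$\langle u(z),d\rangle=\langle u(z)-X^Tf,d\rangle\le\gamma_p\|d\|\le\gamma_pC_\delta\langle\mathbf 1,d\rangle.$$

For large $p$, these inequalities force $d=0$. Then $\hat C$ has zero diagonal, so $\hat C=0$. □

The construction is a small perturbation of the certificate for MASO. We have not evaluated $\delta_0$, and we do not claim that it is the exact threshold.

## 4. Comparison with existing methods

**Example 1 (small noise).** Let $\delta\ge1$ and let the errors be Gaussian. If an estimator has limiting sign error rate $e(\sigma)$, we call $\lim_{\sigma\to0}(-2\sigma^2\log e(\sigma))$ its *error exponent*.

For uniformly random signs, no estimator has an exponent above $\delta$. Indeed, even when all other coefficients are revealed, the least error probability for $\beta_j$ is $E\Phi(-|X_j|/\sigma)$, where $X_j$ is the $j$th column. This converges to $\Phi(-\sqrt\delta/\sigma)$.

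| Method | Error exponent | Source |
|---|---|---|
| Ordinary least squares, $\delta>1$ | $\delta-1$ | [22] |
| MASO (2) | $\delta-1/2$ | [22] |
| Semidefinite estimator (4) | $\delta$ | Theorems 1 and 2 |

The semidefinite estimator thus has the optimal exponent. For $n=p$, its exponent is twice that of MASO. This is a gain of 3 dB in the limit where first $p\to\infty$ and then $\sigma\to0$.

**Example 2 (no noise).** Let $\mathcal P$ be a convex penalty invariant under changes of sign of the coordinates. Ridge, LASSO, Elastic Net, MASO and MASO-Ridge are all of this kind. By convexity, $\mathcal P(b)\le\mathcal P(\beta)$ on the whole cube $[-1,1]^p$. So whenever (2) has a second exact fit, $\beta$ is not the unique minimizer of $\mathcal P$ subject to $Xb=y$. All these methods therefore fail for $\delta<1/2$. By Theorem 3, program (4) succeeds for $\delta_0<\delta<1/2$.

**Example 3 (intermediate noise).** For $\delta=1$ and $\sigma\approx0.37$, a coarse quadrature of (8) gives $(\tau,\rho,\kappa)\approx(0.50,0.55,0.26)$. The two sides of (9) are then about $0.10$ and $0.14$. This calculation is only an illustration, and it is not used in any proof.

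## 5. Conclusions

For coefficients $\pm1$ and independent Gaussian regressors, MASO is not the best convex method. Data-chosen Ridge parameters of either sign give the optimal small-noise exponent for every $\delta\ge1$, and exact noiseless recovery at some $\delta<1/2$. For $\delta\ge1$ and under (9), the limiting distribution of the estimator is described by three scalar equations.

We have not proved (9) when $1\le\delta<4$ and $\sigma_0<\sigma<2$. There, Theorem 1 requires checking a one-dimensional Gaussian integral. The exact noiseless threshold, the noisy problem with $\delta<1$, and correlated regressors also remain open.
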